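# Write or Recompute: A Sharp Tradeoff for Training Exact Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashAttention exponentiates every attention score twice per training step, and its backward pass repeatedly writes partial query gradients to slow memory. A common variant avoids these writes by exponentiating every score a third time. We ask whether this choice is forced, and prove that it is. Let $N$ be the sequence length, $d$ the head dimension and $M$ the size of fast memory. Up to an explicit error term, a backward pass that starts from $S$ saved words and writes $W$ words needs

$$2N^2-\frac{N}{d^2}\,S-\frac{M}{2d^2}\,W$$

exponentials. The bound holds for every exact program built from arithmetic, comparisons, $\exp$ and $\log$, with an arbitrary checkpoint and unlimited reads. A simple algorithm matches it, including both constants. For long sequences and large $d$, this determines the whole tradeoff for a training step. The optimal number of exponentials per score falls linearly from three to two as the writes grow to $\min\{Nd^2,\,2N^2d^2/M\}$, and then linearly to one as they grow to $N^2$. We also extend the analysis to causal and block-sparse attention.

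## 1 Introduction

FlashAttention [1] discards the $N\times N$ attention matrix after the forward pass and rebuilds it in on-chip SRAM during the backward pass. The rebuilt matrix is needed in two directions. The key and value gradients sum over its columns, while the query gradient sums over its rows. Only one family of sums stays on chip, so Algorithm 4 of [1] updates the query gradient in high bandwidth memory (HBM) after every block. This costs $\Theta(N^2d^2/M)$ writes for an output of size $3Nd$.

Implementations respond in one of two ways. Some keep the updates, which become atomic additions in a parallel kernel [2] and make deterministic training more expensive [3]. Others rebuild the matrix twice in the backward pass, once for each direction [4]. Exponentials have a cost too, and are a throughput bottleneck on recent GPUs [5]. Existing IO lower bounds [6, 7] cannot compare these designs. They count reads and writes together, and both designs are optimal in that measure.

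We therefore ask: **given a budget of writes, how many times must the attention matrix be computed?**

Counting tiles does not answer this question. An algorithm can exponentiate sums and differences of scores, so a redundant code could conceivably serve both directions at little extra cost. It can also save something more useful than the softmax statistics. We show that coding does not help to leading order. A better checkpoint does help, and we determine by how much.

- **The third evaluation is necessary.** With $O(Nd)$ writes, a training step needs $(3-o(1))N^2$ exponentials. With an $O(Nd)$ checkpoint, reaching $(2+o(1))N^2$ takes $(2-o(1))N^2d^2/M$ writes. The writes of FlashAttention are within a factor of two of this threshold.
- **The exchange rates are exact.** A word written in the backward pass saves $M/(2d^2)$ exponentials. A word saved by the forward pass saves $N/d^2$, a rate attained by storing one $d\times d$ Jacobian per query.
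- **The bounds need no computation graph.** We do not assume that the algorithm forms the scores, multiplies matrices classically, or uses tiles.

Table 1 summarizes the result. Section 3.2 gives the asymptotic regime and a bound valid for all parameter values.

| HBM writes per step | Optimal exponentials per score | Attained by |
|---|---|---|
| $O(Nd)$ | $3-o(1)$ | two backward sweeps |
| from $\min\{Nd^2,\ 2N^2d^2/M\}$ to $o(N^2)$ | $2-o(1)$ | saved Jacobians, or updates in HBM |
| $N^2$ or more | $1+o(1)$ | storing the attention matrix |

*Table 1: Corners of the tradeoff in Corollary 5. Between corners it is linear.*

## 2 Background

### 2.1 Cost Model

A word holds a real number. SRAM has $M$ words and HBM is unbounded. For fixed $N,d,M$, an *algorithm* is a deterministic computation tree that halts with the exact answer on every real input. Each instruction does one of the following:

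- copies a word between HBM and SRAM;
- applies $+,-,\times,/,\exp$ or $\log$ to SRAM words or real constants, placing the result in SRAM;
- branches on the sign of an SRAM word.

The tree may be infinite, and addresses and constants may depend on all earlier branches. Maxima, rounding and integer bookkeeping are therefore available. Inputs are read-only, and an atomic addition to HBM counts as a write.

The *forward pass* receives $\mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{N\times d}$ and writes the output $\mathbf O$. Memory is then cleared, except for the inputs and a *checkpoint* of at most $S$ words written to HBM, which includes $\mathbf O$. Only then does the output gradient $\mathbf{dO}$ arrive. The *backward pass* makes at most $W$ writes, including the $3Nd$ words of $\mathbf{dQ},\mathbf{dK},\mathbf{dV}$.

Let $X_f$ and $X_b$ be the numbers of $\exp$ and $\log$ instructions in the two passes. We call both kinds *exponentials*. Reads and arithmetic are free, which only strengthens the lower bounds.

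### 2.2 Attention and Its Gradient

Write $q_i,k_j,v_j,o_i,g_i$ for the rows of $\mathbf Q,\mathbf K,\mathbf V,\mathbf O,\mathbf{dO}$. The forward pass computes

$$\ell_i=\sum_j\exp(q_i^\top k_j),\qquad P_{ij}=\frac{\exp(q_i^\top k_j)}{\ell_i},\qquad o_i=\sum_jP_{ij}v_j.\tag{1}$$

The gradients are [1, Appendix B.2]

$$dq_i=\sum_jP_{ij}\,g_i^\top(v_j-o_i)\,k_j,\qquad dk_j=\sum_iP_{ij}\,g_i^\top(v_j-o_i)\,q_i,\qquad dv_j=\sum_iP_{ij}\,g_i.\tag{2}$$

## 3 The Tradeoff: Algorithm, Analysis, and Extensions

We first give an algorithm that can spend writes in three ways. We then show that no other way of spending them is better. Proofs are in Appendices B and C.

### 3.1 An Algorithm with Four Kinds of Rows

One sweep over blocks of keys produces $\mathbf{dK}$ and $\mathbf{dV}$. What remains is to obtain each $dq_i$. Three familiar options are to recompute row $i$ again, to accumulate $dq_i$ in HBM during the sweep, or to store the row in the forward pass. The fourth uses the identity

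$$dq_i=J_ig_i,\qquad J_i=\sum_jP_{ij}\,k_j(v_j-o_i)^\top\in\mathbb R^{d\times d}.$$

The matrix $J_i$ does not depend on $\mathbf{dO}$, so the forward pass can compute it.

> **Algorithm 1.**
>
> **Require:** $M\ge d^2+18d$, and a partition of the rows into $R_{\rm redo},R_{\rm acc},R_{\rm jac},R_{\rm store}$. Set $B=\lfloor (M-16d)/(2d)\rfloor$.
>
> *Forward pass.* For each row $i$:
> 1. Stream over $j$, computing $E_{ij}=\exp(q_i^\top k_j)$ once. Accumulate $\sum_jE_{ij}$ and $\sum_jE_{ij}v_j$ on chip. Write $\ell_i$ and $o_i$.
> 2. If $i\in R_{\rm jac}$, also accumulate $\sum_jE_{ij}k_j$ and $\sum_jE_{ij}k_jv_j^\top$ in the same stream, and write $J_i$.
> 3. If $i\in R_{\rm store}$, write each $E_{ij}$ when it is computed.
>
> *Backward pass.*
>
> 4. For each block of $B$ keys, keep its $dk_j,dv_j$ on chip and visit the rows in turn. Read $E_{ij}$ if $i\in R_{\rm store}$, and recompute it otherwise. If $i\in R_{\rm acc}$, sum the block's contributions to $dq_i$ on chip and update $dq_i$ in HBM once. After the last row, write the block's $dk_j,dv_j$.
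> 5. For each $i\notin R_{\rm acc}$, compute $dq_i$ on chip and write it. Use $J_i$, the stored row, or $N$ new exponentials, according to the class of $i$.

**Theorem 1.** *Algorithm 1 computes (1) and (2), with $X_f=N^2$ and*

$$S=N(d+1)+d^2|R_{\rm jac}|+N|R_{\rm store}|,\qquad W\le 3Nd+\frac{Nd}{B}|R_{\rm acc}|,$$

$$X_b=N\big(2|R_{\rm redo}|+|R_{\rm acc}|+|R_{\rm jac}|\big).$$

FlashAttention corresponds to putting every row in $R_{\rm acc}$. It uses blocks of about $M/(4d)$ keys and so makes about $4N^2d^2/M$ writes.

### 3.2 Analysis: Exponentials Versus Writes

Our lower bounds hold for the run on almost every input, and hence in the worst case.

**Theorem 2.** *Put $s=S+N(d+1)$ and $w=W+M$. For all $N,d,M$, every algorithm satisfies*

$$\frac{X_b}{N^2}\ \ge\ 2-\frac{s}{Nd^2}-\frac{wM}{2N^2d^2}-20\Big(\frac{sw}{N^3d}\Big)^{1/3}.$$

For example, take $d=64$, any fixed $M$, and FlashAttention's checkpoint size $S=N(d+2)$. For large $N$, every backward pass with $o(N^2)$ writes then needs more than $1.96N^2$ exponentials.

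The proof cuts the backward pass into segments of $M$ writes. Suppose first that every exponential is applied to a single score. A score evaluated only once must contribute to its row and its column within one segment. A segment passes on at most $2M$ words, namely its writes and its final SRAM contents. A row takes $d$ of these words and a column takes $2d$. A segment serving $a$ rows and $b$ columns should therefore have $ad+2bd\le 2M$, which gives $ab\le M^2/(2d^2)$.

Three steps turn this picture into a proof for arbitrary programs.

1. Ax's theorem [8] shows that any exact program also handles an arbitrary additive bias on the scores, with each exponential reading one linear form in the bias.
2. A second-derivative argument shows that general linear forms save no more than individual scores do.
3. A dimension count bounds the combined saving from the segments and the checkpoint.

The first step also gives the bounds needed when writes are plentiful.

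**Proposition 3.** *Let $n=N^2$ be the number of scores. Every algorithm has $X_f\ge n-N$ and $X_b\ge n-N-S$.*

We compare the upper and lower bounds in the regime

$$d\to\infty,\qquad d^2=o(M),\qquad M=o(Nd).\tag{R}$$

Here tiling beats standard attention, but the inputs do not fit on chip.

**Corollary 4 (backward pass).** *Assume (R), $S\ge N(d+1)$ and $W\ge 3Nd$. If $S=O(Nd)$ or $SW=o(N^3d)$, the least possible $X_b$ is*

$$\Big(\max\Big\{1,\ 2-\frac{S}{Nd^2}-\frac{WM}{2N^2d^2}\Big\}+o(1)\Big)N^2.$$

**Corollary 5 (training step).** *Assume (R), and that $d^3=o(N)$ or $Nd^3=o(M^2)$. Put $W_*=\min\{Nd^2,\,2N^2d^2/M\}$. If the two passes together may make $U\ge5Nd$ writes, the least possible $X_f+X_b$ is*

$$\Big(3-\min\Big\{1,\frac{U}{W_*}\Big\}-\min\Big\{1,\frac{U}{N^2}\Big\}+o(1)\Big)N^2.$$

For $U=O(Nd)$, the value $(3-o(1))N^2$ follows under (R) alone, by Proposition 3 and Corollary 4.

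### 3.3 Extension: Causal and Block-Sparse Attention

Fix a mask with $n$ allowed entries, at least one in each row and at most $\Delta$ in each row or column. The sums in (1) and (2) now range over allowed entries. Proposition 3 continues to hold, and Theorem 2 is a consequence of the following bound.

**Theorem 6.** *With $s,w$ as in Theorem 2, every algorithm for masked attention satisfies, for each integer $1\le p\le d$,*

$$X_b\ \ge\ 2n-\frac{\Delta s}{pd}-\frac{wM}{2d^2}-10s-10\sqrt{npw}.$$

**Corollary 7.** *Suppose that $d\to\infty$, $d^2=o(M)$, $M=o(\Delta d)$ and $n=\Omega(N\Delta)$. Suppose that the allowed keys of each row form whole blocks of Algorithm 1, apart from $O(1)$ partial blocks. For $N(d+1)\le S=O(Nd)$ and $W\ge3Nd$, the least possible $X_b$ is*

$$\max\Big\{n,\ 2n-\frac{WM}{2d^2}\Big\}+o(n).$$

This covers causal masks, sliding windows much wider than $M/d$, and regular block-sparse patterns with blocks of width $B$ and a growing number of blocks per row. In all these cases sparsity leaves the value of a write unchanged.

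## 4 Limitations and Future Directions

**Exact arithmetic.** The lower bounds concern exact computation over the reals. They do not cover approximate attention [9] or kernels that replace $\exp$ by a polynomial [5]. A finite-precision version would need a suitable way to count evaluations of the nonlinearity.

**Other costs.** We make no claim about wall-clock time. In particular, a row in $R_{\rm jac}$ takes $\Theta(Nd^2)$ forward arithmetic instead of $\Theta(Nd)$. We do not know whether its saving in writes can be had with only $O(N^2d^2/M)$ reads in total.

**Shorter sequences.** The error term in Theorem 2 is small only when $sw\ll N^3d$, and we have not optimized its constant. Under (R) this settles all checkpoints of size $O(Nd)$. For larger checkpoints, part of the curve remains open when both $N=O(d^3)$ and $M^2=O(Nd^3)$.

## A Related Work

**IO complexity of attention.** For $M\ge d^2$, Saha and Ye [6] prove that $\Omega(N^2d^2/M)$ transfers are needed by algorithms that compute the entries of $\mathbf Q\mathbf K^\top$. Li et al. [7] treat the backward pass under standard matrix multiplication, and Bentley et al. [4] give optimal cache-oblivious algorithms. Reads alone can account for these bounds, so they imply no tradeoff between writes and recomputation.

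**One sweep or two.** Bentley et al. [4] implement both backward designs and compare their time and space. The closest statement to ours is by Givans, Crawshaw and Liu [10], for the second derivative of attention. They argue at the level of schedules that a single pass must store an $N\times N$ matrix, accumulate through global atomic additions, or keep $\Theta(Nd)$ accumulators on chip. Theorem 2 quantifies this kind of obstruction for the first derivative, over all exact programs and checkpoints.

**Write-avoiding algorithms.** Carson et al. [11] and Blelloch et al. [12] study writes separately from reads. The former note a related tension in direct $N$-body computation, where using force symmetry to halve the arithmetic conflicts with avoiding writes.

**Techniques.** Saha et al. [13] study transformers with $\exp$ and $\log$ gates and differentiate with respect to additive score variables. They embed these variables in inputs of dimension $\Theta(N)$, whereas Lemma 8 introduces them for any $d$. Restricting a branching computation to an open set is standard, and is applied to transformers in [14]. Segment arguments go back to Hong and Kung [15]. The covariance formula for $J_i$ is standard, and saving it is an instance of Jacobian preaccumulation [16]. Lemma 9 is in the spirit of Strassen's commutator bound for border rank [17]. Lemma 10 uses a random vertex order to bound rank, an idea from rigidity theory [18].

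## B Proofs

**Proof of Theorem 1.** Correctness follows from (1), (2) and

$$\ell_iJ_i=\sum_jE_{ij}k_jv_j^\top-\Big(\sum_jE_{ij}k_j\Big)o_i^\top.$$

The forward pass holds one $d\times d$ accumulator, and the backward sweep holds $2Bd$ accumulator words. In either pass, six further vectors and ten scalars suffice, so everything fits in SRAM. Each gradient word is written once, except that a row of $R_{\rm acc}$ is written $\lceil N/B\rceil\le 1+N/B$ times. The other counts are immediate. ∎

For the lower bounds we work with a general mask. Dense attention is the case $n=N^2$, $\Delta=N$.

### B.1 Every Exact Program Accepts a Bias

The instructions leading to any node of the tree are defined on an open set of inputs, where they compute analytic functions. The points at which a tested function vanishes, without vanishing on a neighborhood, form a null set. There are countably many nodes. Hence almost every input $(\mathbf Q,\mathbf K,\mathbf V,\mathbf{dO})$ lies in an open box on which the algorithm follows a single path. We fix such a path and delete its tests, leaving a straight-line program that is correct on the box.

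For $x\in\mathbb R^n$, *attention with bias $x$* means (1) and (2) with $q_i^\top k_j$ replaced by $q_i^\top k_j+x_{ij}$.

**Lemma 8.** *One can assign a linear form $\lambda_l(x)$ to each $\exp$ or $\log$ instruction $l$ so that the following holds. Replace $\exp(y)$ by $\exp(y+\lambda_l(x))$ and $\log y$ by $\log y-\lambda_l(x)$. Then the program computes attention with bias $x$, in both passes, for all inputs in a smaller box and all $x$ near $0$.*

We use the following case of Ax's theorem [8, Theorem 3]. If $f_1,\dots,f_m$ are real analytic on a connected open set and linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_m,\exp f_1,\dots,\exp f_m)\ \ge\ m+\operatorname{rank}(\partial f_a/\partial z_b),$$

where the rank is the generic rank of the Jacobian.

*Proof.* Append to the program a direct evaluation of (1) and (2), followed by the differences between the two sets of outputs. These differences vanish on the box.

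Each $\exp$ or $\log$ instruction $l$ gives analytic functions $f_l$ and $F_l=\exp f_l$, one its argument and the other its result. Let $\mathcal L$ be the $\mathbb Q$-span of the $f_l$ modulo constants. The allowed scores are among the $f_l$ and are independent in $\mathcal L$. Choose a $\mathbb Q$-linear map $\lambda$ from $\mathcal L$ to linear forms in $x$ with $\lambda(q_i^\top k_j)=x_{ij}$, and set $\lambda_l=\lambda(f_l)$.

The modified program is defined on the product of a smaller box and a box around $x=0$. Denote its values by hats. For both kinds of instruction,

$$\hat F_l=\exp(\hat f_l+\lambda_l(x)).\tag{3}$$

Let $\mathcal R_m$ be the $\mathbb R$-algebra generated by the $D=4Nd$ inputs and the results of the first $m$ instructions. Define $\hat{\mathcal R}_m$ in the same way from the modified program. Both are finitely generated domains, and setting $x=0$ gives a surjection $\hat{\mathcal R}_m\to\mathcal R_m$. Let $\rho_m$ be the dimension of the span of $\{f_l:l\le m\}$ in $\mathcal L$. We claim that

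$$\operatorname{trdeg}\hat{\mathcal R}_m\ \le\ D+\rho_m\ \le\ \operatorname{trdeg}\mathcal R_m.\tag{4}$$

Taking the quotient of a finitely generated domain by a nonzero prime ideal lowers its transcendence degree. So (4) implies that the surjection is an isomorphism.

For the right inequality, take $\rho_m$ independent functions $f_l$ and add $\alpha z_1,\dots,\alpha z_D$, where the $z_b$ are the inputs. The enlarged family is independent for all but countably many real $\alpha$, and its Jacobian has rank $D$. Ax's theorem gives transcendence degree at least $\rho_m+2D$. Removing the $D$ generators $\exp(\alpha z_b)$ leaves only elements of $\mathcal R_m$, which proves the inequality.

We prove the left inequality by induction, the case $m=0$ being clear. Arithmetic and copying do not raise the transcendence degree, and any instruction raises it by at most one. It remains to treat an $\exp$ or $\log$ instruction with $\rho_m=\rho_{m-1}$. There are then integers $b>0$, $b_l$ and a real $c$ with

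$$bf_m=c+\sum_{l<m}b_lf_l,\qquad F_m^{\,b}=\exp(c)\prod_{l<m}F_l^{\,b_l},$$

and $b\lambda_m=\sum_l b_l\lambda_l$. One of the two displayed identities involves only elements of $\mathcal R_{m-1}$: the first for $\exp$ and the second for $\log$. By the isomorphism at step $m-1$, that identity holds with hats. By (3), the two hatted identities are equivalent, so both hold. The new value is therefore algebraic over the fraction field of $\hat{\mathcal R}_{m-1}$. This proves (4).

By the isomorphism at the last step, the appended differences still vanish in the modified program. The modified direct evaluation is attention with bias $x$. ∎

**Proof of Proposition 3.** Fix $\mathbf Q,\mathbf K$ in the box, and let $\mathbf P(x)$ be the attention matrix with bias $x$. Its derivative at $0$ in direction $\xi$ has entries

$$\dot P_{ij}=P_{ij}\Big(\xi_{ij}-\sum_{j'}P_{ij'}\xi_{ij'}\Big).$$

Thus $\dot{\mathbf P}=0$ exactly when $\xi$ is constant on each row. Such $\xi$ form a space of dimension $N$.

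If the $X_f$ forms of the forward pass vanish at $\xi$, then $\dot{\mathbf P}\mathbf V=0$ for all $\mathbf V$ in a box, so $\dot{\mathbf P}=0$. Hence $n-X_f\le N$.

Now also fix $\mathbf V$. The modified checkpoint is a function of $x$ that does not depend on $\mathbf{dO}$. Suppose that its derivative at $0$ and the $X_b$ forms of the backward pass all vanish at $\xi$. The chain rule applied to $\mathbf{dV}$ gives $\dot{\mathbf P}^\top\mathbf{dO}=0$ for all $\mathbf{dO}$ in a box, so again $\dot{\mathbf P}=0$. Hence $n-S-X_b\le N$. ∎

### B.2 Linear Forms Are No Better Than Individual Scores

In the next lemma, $y_0$ plays the role of the checkpoint, $y_t$ is what segment $t$ passes on, and $L_t$ lists the forms it reads.

**Lemma 9.** *Let $(c_e)_{e\in\mathcal E}$ be a finite family in a finite-dimensional real space $Y$. Let $L_t:\mathbb R^{\mathcal E}\to\mathbb R^{X_t}$ be linear for $1\le t\le T$, where $T\ge1$. Suppose that, for $x$ near $0$, smooth maps $y_0,\Phi_t,\Psi$ satisfy*

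$$y_0=y_0(x)\in\mathbb R^s,\qquad y_t=\Phi_t(L_tx,y_0,\dots,y_{t-1})\in\mathbb R^r,\qquad \sum_e\exp(x_e)\,c_e=\Psi(y_0,\dots,y_T).$$

*Then there are subspaces $\Lambda_0\subseteq\Lambda_t\subseteq Y\otimes\mathbb C$, for $1\le t\le T$, with $\dim\Lambda_0\le s$ and $\dim(\Lambda_t/\Lambda_0)\le r$, such that*

$$\sum_tX_t\ \ge\ 2|\mathcal E|-|A|-|A_0|-8(s+rT),$$

*where $A_0=\{e:c_e\in\Lambda_0\}$ and $A=\{e:c_e\in\Lambda_t\text{ for some }t\}$.*

*Proof.* Put $m=s+rT$. Call $(\Lambda_0,\dots,\Lambda_T)$ a *flag* if $\dim\Lambda_0=\min\{s,\dim Y\}$ and each other $\Lambda_t$ contains $\Lambda_0$ and has dimension $\min\{s+r,\dim Y\}$.

**Step 1: second derivatives.** Fix $x$ near $0$ and put $\gamma_e=\exp(x_e)$. Let $H$ be the kernel of the derivative of $(y_0,\dots,y_T)$ at $x$. It has codimension at most $m$. For $z,z'\in H$, all chain-rule terms containing a first derivative of some $y_u$ vanish. Writing $\Phi_t''$ for the Hessian of $\Phi_t$ in its first argument, we get

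$$D^2y_t(z,z')=\Phi_t''(L_tz,L_tz')+\sum_{u<t}\frac{\partial\Phi_t}{\partial y_u}D^2y_u(z,z'),$$

$$\sum_e\gamma_ez_ez'_e\,c_e=\sum_{t\ge0}\frac{\partial\Psi}{\partial y_t}D^2y_t(z,z').$$

Repeated substitution turns the last right side into $C_0D^2y_0(z,z')+\sum_{t\ge1}C_t\Phi_t''(L_tz,L_tz')$, for linear maps $C_0:\mathbb R^s\to Y$ and $C_t:\mathbb R^r\to Y$. Choose a flag with $\operatorname{im}C_t\subseteq\Lambda_t$ for all $t\ge0$. Then

$$\sum_e\gamma_ez_ez'_e\,c_e\equiv\sum_{t\ge1}\Gamma_t(L_tz,L_tz')\pmod{\Lambda_0}\qquad(z,z'\in H),\tag{5}$$

where $\Gamma_t$ is bilinear with values in $\Lambda_t$.

**Step 2: a space that depends only on the $L_t$.** Let $\mathbb F=\mathbb C(\theta_1,\dots,\theta_T)$ be the field of rational functions and write $\partial_t=\partial/\partial\theta_t$. Define the $\mathbb F$-vector space

$$Z=\{(z,\tilde z)\in\mathbb F^{\mathcal E}\times\mathbb F^{\mathcal E}:\ L_t\tilde z=\theta_tL_tz\text{ for all }t\}.$$

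Choose a maximal $I_0\subseteq\mathcal E$ such that the $2|I_0|$ coordinate forms $z_e,\tilde z_e$ with $e\in I_0$ are independent on $Z$. Let $Z'\subseteq Z$ be their common kernel. By maximality, $z_e$ and $\tilde z_e$ are dependent on $Z'$ for every $e$.

Put $\partial=\sum_t\partial_t$ and $\partial'=\sum_t\theta_t^2\partial_t$. Differentiating the equations of $Z$ shows that, whenever $(z,\tilde z)\in Z'$,

$$(\partial z,\ \partial\tilde z-z)\in Z'\qquad\text{and}\qquad(\partial'z+\tilde z,\ \partial'\tilde z)\in Z'.\tag{6}$$

By the second inclusion, if $z_e$ vanishes on $Z'$ then so does $\tilde z_e$. Hence for every $e$ there is $\tau_e\in\mathbb F$ with $\tilde z_e=\tau_ez_e$ on $Z'$. In particular, the forms $z_e$ span the dual of $Z'$. Choose a basis $(z_e)_{e\in I_1}$ among them. Then $I_0\cap I_1=\emptyset$ and

$$2|I_0|+|I_1|=\dim Z\ \ge\ 2|\mathcal E|-\sum_tX_t.\tag{7}$$

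The first inclusion in (6) gives $\partial(\tau_ez_e)-z_e=\tau_e\partial z_e$. Therefore

$$\sum_t\partial_t\tau_e=1\qquad(e\in I_1).\tag{8}$$

For intuition, suppose each $L_t$ selects coordinates. Then $I_0$ consists of the coordinates never read and $I_1$ of those read in exactly one segment $t$, for which $\tau_e=\theta_t$.

**Step 3: two rank conditions.** Write $\Lambda^\perp$ for the space of linear functionals vanishing on $\Lambda$. We claim that $\gamma$ and the flag from Step 1 have the following properties, as statements about bilinear forms in $(z,\tilde z)$ and $(z',\tilde z')$.

(a) For all $a\in\Lambda_0^\perp$, the form $\sum_e\gamma_e\,a(c_e)\,(\tilde z_ez'_e-z_e\tilde z'_e)$ has rank at most $4m$ on $Z$.

(b) For all $a_1\in\Lambda_1^\perp,\dots,a_T\in\Lambda_T^\perp$, the form $\sum_e\gamma_e\big(\sum_ta_t(c_e)\,\partial_t\tau_e\big)z_ez'_e$ has rank at most $4m$ on $Z'$.

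Requiring $z,\tilde z\in H\otimes\mathbb F$ imposes at most $2m$ linear conditions. A bilinear form that vanishes on a subspace of codimension $2m$ has rank at most $4m$. It thus suffices to show that both forms vanish when all four vectors lie in $H\otimes\mathbb F$.

Extend (5) to $\mathbb F$ and apply it to $(\tilde z,z')$ and to $(z,\tilde z')$. Both right sides equal $\sum_t\theta_t\Gamma_t(L_tz,L_tz')$. Subtracting proves (a).

For (b), note that $H\otimes\mathbb F$ is closed under $\partial_t$, and that

$$L_u\partial_t\tilde z=\theta_uL_u\partial_tz+\mathbf 1_{u=t}\,L_uz.$$

Apply (5) to $(\partial_t\tilde z,z')$ and to $(\partial_tz,\tilde z')$, and subtract. Using $\tilde z_e=\tau_ez_e$ and $\tilde z'_e=\tau_ez'_e$, we obtain

$$\sum_e\gamma_e(\partial_t\tau_e)\,z_ez'_e\,c_e\equiv\Gamma_t(L_tz,L_tz')\pmod{\Lambda_0\otimes\mathbb F}.$$

The left side therefore lies in $\Lambda_t\otimes\mathbb F$. Applying $a_t$ and summing over $t$ proves (b).

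**Step 4: specializing $\gamma$.** Flags form a complex projective variety. Fix bases of $Z$ and $Z'$. The rank bounds say that certain minors vanish in $\mathbb F$, and these are polynomial conditions over $\mathbb C$ on $\gamma$ and the functionals. Locally on the variety of flags, the spaces $\Lambda_t^\perp$ have bases given by regular functions. So the pairs consisting of $\gamma\in\mathbb C^{\mathcal E}$ and a flag satisfying (a) and (b) form a Zariski closed set.

Projection along a projective variety preserves closed sets. The set of $\gamma$ admitting such a flag is therefore Zariski closed. By Step 3 it contains a nonempty open subset of $\mathbb R^{\mathcal E}$, so it is all of $\mathbb C^{\mathcal E}$.

Take $\gamma$ to be the indicator of $I_0\cup I_1$, and take a flag satisfying (a) and (b) for it. This is the flag of the lemma.

Restrict the form in (a) to the subspace of $Z$ on which $z_e=0$ for all $e\in I_1$. The terms from $I_1$ disappear, and $(z_e,\tilde z_e)_{e\in I_0}$ are coordinates on this subspace. For generic $a\in\Lambda_0^\perp$ the restricted form has rank $2|I_0\setminus A_0|$. Thus $2|I_0\setminus A_0|\le4m$.

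The form in (b) is diagonal in the coordinates $(z_e)_{e\in I_1}$. If $e\in I_1\setminus A$, then by (8) its coefficient is a nonzero linear function of $(a_1,\dots,a_T)$. A generic choice makes all these coefficients nonzero, so $|I_1\setminus A|\le4m$.

Finally, $I_0\cap A_0$ and $I_1\cap A$ are disjoint subsets of $A$. Hence $2|I_0|+|I_1|\le|A_0|+|A|+8m$, and (7) completes the proof. ∎

### B.3 Counting the Scores That Can Be Saved

Regard $\mathcal E$ as the edge set of a bipartite graph on $N$ rows and $N$ columns, with at most $n$ edges and maximum degree at most $\Delta$. Let $Y=\bigoplus_uY_u$ have one block per vertex. The dimension $h_u$ of the block is $h$ for a row and $2h$ for a column.

**Lemma 10.** *Suppose that each $c_e$ is supported on the blocks of the two endpoints of $e$, and that the $Y_u$-components of any $h_u$ edges at $u$ span $Y_u$. Then any subspaces with the inclusions and dimension bounds of Lemma 9 satisfy*

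$$|A|+|A_0|\ \le\ \frac{\Delta s}{h}+\frac{Tr^2}{8h^2}+3Nh+2\sqrt{2n(2rT+3Nh)}.$$

*Proof.* We work over $\mathbb C$. Partition $A\setminus A_0$ into sets $A_1,\dots,A_T$ with $c_e\in\Lambda_t$ for $e\in A_t$. Let $x_{u,t}$ be the degree of $u$ in $A_t$.

Order the vertices uniformly at random. For a subspace $\Lambda$, let $\Lambda[u]$ consist of the $Y_u$-components of those vectors of $\Lambda$ that vanish on all blocks after $u$. Gaussian elimination gives $\sum_u\dim\Lambda[u]=\dim\Lambda$, and clearly $\Lambda_0[u]\subseteq\Lambda_t[u]$. Define

$$\mu_u=\frac{\mathbb E\dim\Lambda_0[u]}{h_u},\qquad\nu_u=1-\mu_u,\qquad\alpha_{u,t}=\frac{\mathbb E\dim(\Lambda_t[u]/\Lambda_0[u])}{h_u},\qquad\epsilon_{u,t}=\nu_u-\alpha_{u,t}.$$

All four quantities lie in $[0,1]$, and

$$\sum_uh_u\mu_u\le s,\qquad\sum_uh_u\alpha_{u,t}\le r.\tag{9}$$

Fix a vertex $u$ and a set $\mathcal B\subseteq\{1,\dots,T\}$, and consider the $x=\sum_{t\in\mathcal B}x_{u,t}$ corresponding edges at $u$. If the other endpoint of such an edge $e\in A_t$ precedes $u$, then the $Y_u$-component of $c_e$ lies in $\Lambda_t[u]$. The number of these edges whose other endpoint precedes $u$ is uniform on $\{0,\dots,x\}$. When it is at least $h_u$, the spaces $\Lambda_t[u]$ with $t\in\mathcal B$ span $Y_u$. Therefore

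$$\nu_u\ \le\ \sum_{t\in\mathcal B}\alpha_{u,t}+\frac{h_u}{x+1}.\tag{10}$$

The same argument applied to $A_0$ gives $x_{u,0}\,\nu_u\le h_u$.

An edge $(i,j)\in A_0$ satisfies $2=\mu_i+\mu_j+\nu_i+\nu_j$. An edge $(i,j)\in A_t$ with $t\ge1$ satisfies

$$1\le\mu_i+\mu_j+\nu_i\nu_j\le\mu_i+\mu_j+\alpha_{i,t}\alpha_{j,t}+\epsilon_{i,t}+\epsilon_{j,t}.$$

Summing over edges, with $i$ ranging over rows and $j$ over columns,

$$|A|+|A_0|\le\Delta\sum_u\mu_u+\sum_{t\ge1}\Big(\sum_i\alpha_{i,t}\Big)\Big(\sum_j\alpha_{j,t}\Big)+\sum_ux_{u,0}\nu_u+\sum_u\sum_{t\ge1}x_{u,t}\epsilon_{u,t}.$$

By (9), the first term is at most $\Delta s/h$. For $a,b\ge0$, the inequality $ha+2hb\le r$ implies $ab\le r^2/(8h^2)$, so the second term is at most $Tr^2/(8h^2)$. The third is at most $\sum_uh_u=3Nh$.

For the fourth term, fix $u$ and $\delta>0$. If $x_{u,t}\ge h_u/\delta$, then (10) gives $\epsilon_{u,t}\le\delta$. Group the other indices greedily into batches of total degree in $[h_u/\delta,\,2h_u/\delta)$, leaving a remainder of total degree below $h_u/\delta$. By (10), a batch $\mathcal B$ of total degree $x$ contributes at most

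$$x\nu_u\le\delta x+\frac{2h_u}{\delta}\sum_{t\in\mathcal B}\alpha_{u,t}.$$

The remainder contributes at most $h_u/\delta$. Summing over $u$ and using (9) bounds the fourth term by $2\delta n+(2rT+3Nh)/\delta$. Minimizing over $\delta$ gives the lemma. ∎

### B.4 The Lower Bounds

**Proof of Theorem 6.** We run the modified backward pass of Lemma 8 on $p$ different output gradients, from the same checkpoint. Let $G_i\in\mathbb R^{p\times d}$ stack their $i$-th rows, and put $h=pd$.

Reserve $d+1$ allowed entries in each row, or all of them if there are fewer. Let $\mathcal E$ be the remaining entries, so that $|\mathcal E|\ge n-N(d+1)$.

Let $Y$ be the space of outputs of the $p$ runs. Its block for row $i$ holds the $p$ copies of $dq_i$, and its block for column $j$ holds the $p$ copies of $(dk_j,dv_j)$. By (2), the contribution $c_{ij}\in Y$ of entry $(i,j)$ at zero bias has components

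$$P_{ij}\,\big(G_i(v_j-o_i)\big)\otimes k_j\quad\text{at row }i,\qquad P_{ij}\,\Big(\big(G_i(v_j-o_i)\big)\otimes q_i,\ G_i\Big)\quad\text{at column }j.$$

*Choosing the inputs.* We require the spanning hypothesis of Lemma 10. In each row that meets $\mathcal E$, we also require the vectors $(1,v_j)$ at the reserved entries to form a basis of $\mathbb R^{d+1}$. These conditions ask for finitely many determinants to be nonzero. Each determinant is analytic on the whole space of $\mathbf Q,\mathbf K,\mathbf V$ and the $p$ output gradients. We check that none vanishes identically. This is clear for the reserved entries.

For $h$ edges at row $i$, take $\mathbf Q=0$ and $G_i=[\,I_p\ \ 0\,]$. Let their pairs $(v_j,k_j)$ range over the pairs of standard basis vectors $(\mathbf e_a,\mathbf e_b)$ with $a\le p$ and $b\le d$. Choose the value at one reserved entry so that $o_i=0$. The $h$ components then form a basis.

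For $2h$ edges at column $j$, take $\mathbf K=0$, $v_j\ne0$, and all other values zero. In each row concerned, $v_j-o_i$ is nonzero and independent of $\mathbf Q$. As $(q_i,G_i)$ varies, the component of $c_{ij}$ spans the whole column block. The edges lie in distinct rows, so these parameters can be chosen one row at a time to give a basis.

We can therefore fix inputs in the box of Lemma 8 that meet all the conditions.

*Holding the normalization fixed.* Given a small bias $x\in\mathbb R^{\mathcal E}$, choose the reserved biases $x^\circ=x^\circ(x)$ so that in every row

$$\sum_jP_{ij}\big(\exp(x_{ij})-1\big)(1,v_j)=0,$$

where the sum includes the reserved entries. In rows meeting $\mathcal E$, this is an invertible linear system for the reserved quantities $\exp(x_{ij})-1$. In other rows take $x^\circ=0$. Thus $x^\circ$ is smooth and $x^\circ(0)=0$.

This bias leaves every $\ell_i$ and $o_i$ unchanged. Consequently the output of the $p$ runs equals $\sum_{e\in\mathcal E}\exp(x_e)\,c_e$ plus a smooth function of $x^\circ$.

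*Segments.* Let $y_0(x)$ consist of the modified checkpoint and $x^\circ$. It has at most $s$ coordinates and is common to all $p$ runs. Cut the backward pass into $T=\lceil W/M\rceil\le w/M$ segments with at most $M$ writes each. Let $y_t$ list the words written in segment $t$ and the SRAM contents at its end, for all $p$ runs. It has at most $r=2pM$ coordinates.

Let $L_tx$ list the forms $\lambda_l(x,0)$ for the exponentials of segment $t$. These forms are the same in all runs, and there are $X_b$ of them in total. The memory at the start of segment $t$ is determined by $y_0,\dots,y_{t-1}$ and the fixed inputs. Also $\lambda_l(x,x^\circ)=\lambda_l(x,0)+\lambda_l(0,x^\circ)$, and $x^\circ$ is part of $y_0$. So $y_t$ is a smooth function of $L_tx,y_0,\dots,y_{t-1}$. The outputs are among the written words, and Lemma 9 applies.

We have $rT\le2pw$ and $Tr^2/(8h^2)\le wM/(2d^2)$. Since $W\ge3Nd$, we also have $3Nh\le pw$. Lemmas 9 and 10 now give

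$$X_b\ \ge\ 2n-\frac{\Delta s}{pd}-\frac{wM}{2d^2}-10s-17pw-2\sqrt{10\,npw}.$$

If $pw\le n/25$, the last two terms subtract at most $(3.4+6.4)\sqrt{npw}$, and the theorem follows. Otherwise $10\sqrt{npw}>2n$, and the claimed bound is negative. ∎

**Proof of Theorem 2.** Let $\varepsilon=(sw/(N^3d))^{1/3}$. We may assume $\varepsilon\le1$. Apply Theorem 6 with $n=N^2$, $\Delta=N$ and

$$p=\min\Big\{d,\ \Big\lceil\frac{s}{Nd\,\varepsilon}\Big\rceil\Big\}.$$

Then $s/(Npd)\le s/(Nd^2)+\varepsilon$. Since $s\ge Nd$, we have $p\le2s/(Nd\varepsilon)$, and so $pw\le2\varepsilon^2N^2$. Since $w\ge3Nd$, we have $s/N^2\le\varepsilon^3/3$. The total error is at most $(1+10\sqrt2+10/3)\,\varepsilon<20\varepsilon$. ∎

### B.5 Matching the Bounds

Under (R) we have $d=o(N)$ and $B=(1-o(1))M/(2d)$. Replacing $s,w$ by $S,W$ in the two linear terms of Theorem 2 changes them by $O(1/d)+M^2/(2N^2d^2)=o(1)$.

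**Proof of Corollary 4.** For the upper bound, put $\lfloor(S-N(d+1))/d^2\rfloor$ rows in $R_{\rm jac}$ and $\lfloor(W-3Nd)B/(Nd)\rfloor$ rows in $R_{\rm acc}$, stopping if the rows run out. Put the rest in $R_{\rm redo}$ and apply Theorem 1.

For the lower bound, either hypothesis gives $S=o(N^2)$, so Proposition 3 gives $X_b\ge(1-o(1))N^2$. If $SW=o(N^3d)$, the error term of Theorem 2 is $o(1)$, because $s\le2S$ and eventually $w\le2W$. If $S=O(Nd)$, only $W\le2N^2d^2/M$ needs to be considered, and then $SW=o(N^3d)$. ∎

**Proof of Corollary 5.** The hypotheses give $Nd=o(W_*)$, $W_*=o(N^2)$ and $W_*^2=o(N^3d)$.

For the upper bound, start with all rows in $R_{\rm redo}$. This uses at most $5Nd$ writes and $3N^2$ exponentials. Moving a row to the cheaper of $R_{\rm jac}$ and $R_{\rm acc}$ costs at most $(1+o(1))W_*/N$ writes and saves $N$ exponentials. Once all rows have moved, transferring a row to $R_{\rm store}$ costs at most $N$ further writes and saves $N$ further exponentials. This traces the stated curve.

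For the lower bound, let $S$ and $W$ be the actual counts on the path fixed in Appendix B.1, so that $S+W\le U$. If $U\le W_*$, then $sw=O(W_*^2)=o(N^3d)$ and

$$\frac{S}{Nd^2}+\frac{WM}{2N^2d^2}\le\frac{U}{W_*}.$$

Theorem 2 and Proposition 3 give $X_f+X_b\ge(3-U/W_*-o(1))N^2$. If $U>W_*$, Proposition 3 gives $X_f+X_b\ge N^2-N+\max\{0,\,N^2-N-U\}$. ∎

## C Extension Details

**Proof of Corollary 7.** The hypotheses imply $d=o(\Delta)$. Hence $s$, $M$, $M^2/d^2$ and $NB$ are all $o(n)$.

Proposition 3 gives $X_b\ge n-o(n)$, so for the lower bound we may assume $W\le2nd^2/M$. Then $w=o(n)$. Let $p\le d$ tend to infinity slowly enough that $pw=o(n)$. Since $\Delta s/(pd)=O(n/p)$, Theorem 6 gives $X_b\ge2n-WM/(2d^2)-o(n)$.

For the upper bound, run Algorithm 1 on the allowed entries, skipping empty blocks. A row with $m$ allowed entries meets $m/B+O(1)$ blocks. Moving it from $R_{\rm redo}$ to $R_{\rm acc}$ saves $m$ exponentials and costs at most $dm/B+O(d)$ writes. Move rows while the budget permits. Either every row moves and $X_b=n$, or the saving is at least

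$$\frac{(W-3Nd)B}{d}-O(NB+\Delta)=(1-o(1))\frac{WM}{2d^2}-o(n).$$

In both cases $X_b\le\max\{n,\,2n-WM/(2d^2)\}+o(n)$. ∎
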